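# Optimal p-Sum Mechanisms for Efficient Private Continual Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical way to release the prefix sums of a private stream is to publish noisy counts of past elements (p-sums) and combine them. The smooth binary mechanism of Andersson and Pagh does so under $\rho$-zCDP with variance $0.25+o(1)$, in units of $\log_2^2(T)/(2\rho)$. Unrestricted matrix factorizations reach $0.0487$. We determine how much of this gap noisy counts can close.

1. If the counts are only added, $0.25$ is optimal.
2. If they form a tree and may be combined linearly, the optimum is an explicit constant $0.1896\ldots$
3. If they may be taken over arbitrary sets, the optimum is $3\ln^2(2)/\pi^2=0.1460\ldots$, which is **exactly three times** the unrestricted optimum.

We attain the second constant, and approach the third to any fixed accuracy, with constant average time per output, logarithmic space, and the same error distribution at every step.

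## 1 Introduction

An organization that can answer one counting query privately will often want to keep the answer current as data arrives. In *continual counting*, bits $x_1,\dots,x_T$ arrive one at a time, and after step $t$ we must publish an estimate $\mathcal M(t)$ of $c(t)=x_1+\dots+x_t$. The outputs together must be differentially private with respect to any one bit.

The first solutions (Dwork et al., 2010; Chan et al., 2011) reduce this problem to one-shot counting. They ask for noisy counts of sets of elements that have already arrived, and everything else is post-processing. We call such solutions *count mechanisms*. They work on top of any trusted service for private counts, and the party that combines the answers holds no secrets.

Andersson and Pagh (2023) reduced the variance of the original construction by a factor of about four, and asked for efficient mechanisms with still lower variance. Later answers use weighted sums, or noise belonging to counts that are not yet complete. Both leave the framework above. To our knowledge, their constant remains the best known for count mechanisms, and the best known lower bound is the one for all factorizations, which is five times smaller.

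### 1.1 Our contributions

We close this gap. Formal definitions are in Section 2, and $\log$ denotes the base-2 logarithm.

**Theorem 1.1 (Count mechanisms).** *Let $\rho>0$ and $T\ge4$. Every $\rho$-zCDP count mechanism satisfies*

$$\frac1T\sum_{t=1}^T\operatorname{Var}[\mathcal M(t)]\ \ge\ \frac3{\pi^2}\cdot\frac{(\ln T-1)^2}{2\rho}.$$

*Conversely, for every integer $2\le m\le\log T$ there is a $\rho$-zCDP count mechanism, using only intervals, with*

$$\operatorname{Var}[\mathcal M(t)]\le\bigl(1+O(m^{-1/2})\bigr)\frac3{\pi^2}\cdot\frac{\ln^2T}{2\rho}.$$

*It takes $O(T)$ total time and $O(m^4\log T)$ space, and its error has the same distribution for all $t$.*

The optimum over all factorizations is $(1/\pi^2+o(1))\ln^2(T)/(2\rho)$ (Henzinger et al., 2023; Fichtenberger et al., 2023). Reducing to one-shot counts therefore costs a factor $3+o(1)$. Appendix A shows that, for streams with values in $[0,1]$, adaptive queries and biased or nonlinear post-processing do not lower this cost.

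We also find the optimal constants for two subclasses that contain the smooth binary mechanism. A *tree mechanism* uses intervals that are pairwise nested or disjoint. An *additive mechanism* forms each output as a plain sum of counts. With $H$ the binary entropy function, put

$$\kappa=\min_{0<p<1}\frac{2p(\sqrt p-p)}{H(p)^2}.$$

The ratio tends to infinity at both ends, so the minimum exists. Numerically $\kappa=0.1896\ldots$, at $p\approx0.218$.

**Theorem 1.2 (Tree and additive mechanisms).** *Let $\rho>0$ and $T\ge2$. Under $\rho$-zCDP, the variance averaged over $t$ is at least $\frac14\log^2(T)/(2\rho)$ for every additive mechanism, and at least $\kappa\log^2(T)/(2\rho)$ for every tree mechanism. There is a tree mechanism with variance $(\kappa+o(1))\log^2(T)/(2\rho)$, identically distributed errors, $O(T)$ total time and $O(\log T)$ space.*

*Table 1. Leading constant of the maximum variance, in units of $\log^2(T)/(2\rho)$. The first four mechanisms take $O(T)$ time and, for fixed $\varepsilon$, $O(\log T)$ space.*

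| Mechanism | Constant | Optimal among |
|---|---|---|
| Binary | $1$ | |
| Smooth binary | $0.25$ | additive mechanisms (**Theorem 1.2**) |
| **Tilted binary** (Section 4.2) | $0.1896$ | tree mechanisms (**Theorem 1.2**) |
| **Sliding binary** (Section 3.2) | $0.1460\ldots+\varepsilon$ | count mechanisms, up to $\varepsilon$ (**Theorem 1.1**) |
| Square-root factorization | $0.0487$ | all factorizations |

**Sketch of technical ideas.** For the general lower bound we test the output at time $t$ against the vector $s\mapsto1/(t-s+1)$. A count of $n$ elements correlates best with these vectors when its set is an interval. Its total squared correlation is at most $n\int_0^\infty\ln^2(1+1/v)\,dv=n\pi^2/3$.

The equality case of this argument dictates the mechanism. An interval of length $\ell$ should be measured with precision proportional to $\ell^{-2}$. If it ended $\alpha$ steps ago, its coefficient should be proportional to $\ell^{-2}\ln(1+\ell/\alpha)$. We discretize this rule one scale at a time, and cancel the rounding errors exactly using cheap dyadic counts.

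For trees, we take the variances of the subtree estimates as variables in place of the noise levels. Both the privacy cost and the error then split into one term per node, and we compare these terms with the entropy of the node's split.

**Limitations.** The lower bounds assume independent Gaussian noise and require the counts themselves to be private. A trusted curator who keeps correlated noise secret is not bound by them. The constants in the sliding mechanism are not optimized, and we do not claim that it helps at practical values of $T$. For nonlinear post-processing on strictly binary streams, our bound loses a factor $(1-\rho/2)^2$.

### 1.2 Related work

The p-sum framework is due to Chan et al. (2011). Hay et al. (2010) and Honaker (2015) reduce variance by averaging redundant tree counts. Honaker's estimation from below is a tree mechanism with constant $0.5$. Unequal noise levels and larger arities were studied by Cormode et al. (2012) and Qardaji et al. (2013). Our tilted mechanism combines estimation from below with the leaf selection of Andersson and Pagh (2023). What is new there is the choice of parameters and the proof that no tree does better.

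Restrictions like ours arise in the concurrent shuffle model of Tenenbaum et al. (2023). There, all users in a batch run the same encoder, and the server hears from a batch only once it is full. They determine the error up to polylogarithmic factors.

Outside our model, Dvijotham et al. (2024) reach the unrestricted constant in $\tilde O(\log T)$ space using weighted sums. Andersson et al. (2025) improve the constant under pure differential privacy by subtracting tree nodes, including nodes that extend past the current time.

Arkhipov and Kalinin (2026) use skew Bollobás inequalities to bound factorizations in which both factors are 0/1 matrices, under pure differential privacy. These are additive mechanisms with equal noise levels. Our additive bound allows unequal noise, and is a short application of the entropy form of Hansel's (1964) covering lemma; see also Fredman and Komlós (1984). Our other lower bounds allow arbitrary real coefficients. Testing triangular matrices against the Hilbert kernel goes back to Kwapień and Pełczyński (1970).

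## 2 Preliminaries

**Notation.** Let $[t]=\{1,\dots,t\}$, let $\mathbf 1_S$ be the indicator vector of $S$, and write $g(S)=\sum_{s\in S}g(s)$ for a vector $g$. Real arithmetic and Gaussian sampling take unit time. We set $\gamma=3/\pi^2$. Substituting $r=\ln(1+1/v)$ and integrating by parts gives

$$\int_0^\infty\ln^2(1+1/v)\,dv=\int_0^\infty\frac{2r}{e^r-1}\,dr=\frac{\pi^2}3=\frac1\gamma.\tag{1}$$

### 2.1 Differential privacy

A mechanism is $\rho$-zCDP if its output distributions on streams differing in one element have order-$\alpha$ Rényi divergence at most $\rho\alpha$, for every $\alpha>1$ (Bun and Steinke, 2016).

Suppose we release counts $x(S)$ with independent Gaussian noise of variances $1/\omega_S$. Flipping $x_s$ gives divergence exactly $\frac\alpha2\sum_{S\ni s}\omega_S$. The release is therefore $\rho$-zCDP if and only if $\sum_{S\ni s}\omega_S\le2\rho$ for all $s$.

### 2.2 Count mechanisms

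**Definition 2.1.** A *$\rho$-zCDP count mechanism* has a finite family of sets $S\subseteq[T]$, with repetitions allowed, weights $w_S>0$, and a bound $\Delta^2\ge\max_s\sum_{S\ni s}w_S$. It obtains independent noisy counts and combines them:

$$y_S=x(S)+\mathcal N\!\left(0,\frac{\Delta^2}{2\rho\,w_S}\right),\qquad\mathcal M(t)=\sum_{S\subseteq[t]}a_{t,S}\,y_S .$$

The real coefficients must make the output unbiased, that is, $\sum_{S\subseteq[t]}a_{t,S}\mathbf 1_S=\mathbf 1_{[t]}$. The mechanism is *additive* if all $a_{t,S}\in\{0,1\}$. It is a *tree mechanism* if its sets are intervals, any two of which are nested or disjoint.

We call $\sum_S a_S^2/w_S$ the *cost* of a combination $\sum_Sa_S\mathbf 1_S$. If $q_t$ is the cost of the combination used at time $t$, then

$$\operatorname{Var}[\mathcal M(t)]=\frac{\Delta^2q_t}{2\rho},\qquad\text{while}\qquad\sum_Sw_S|S|\le T\Delta^2.\tag{2}$$

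We write $Q=\sum_{t=1}^Tq_t$, so that the average variance is $(\Delta^2Q/T)/(2\rho)$.

**Padding.** If $q_t\le q$ for all $t$, adding fresh noise (a count of the empty set) makes every error exactly $\mathcal N(0,\Delta^2q/(2\rho))$. In lower bounds we discard empty sets, which can only decrease $Q$.

## 3 General count mechanisms

### 3.1 Analysis of a single count

Fix $B\ge1$ and define $g_t(s)=1/(t-s+B)$ for $s\in[t]$.

**Lemma 3.1.** *Every nonempty $S\subseteq[T]$ satisfies $\sum_{t\ge\max S}g_t(S)^2\le|S|/\gamma$.*

*Proof.* Let $n=|S|$ and $d=t-\max S+1\ge1$. The elements of $S$ are distinct, so

$$g_t(S)\le\sum_{i=0}^{n-1}\frac1{d+i}\le\int_{d-1}^d\int_0^n\frac{dv\,du}{u+v}=\int_{d-1}^d\ln(1+n/u)\,du .$$

The middle step is Jensen's inequality on each square $[d-1,d]\times[i,i+1]$. By Cauchy–Schwarz, $g_t(S)^2\le\int_{d-1}^d\ln^2(1+n/u)\,du$. Sum over $d$ and apply (1) with $u=nv$. ∎

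**Proposition 3.2.** *For $T\ge3$, every count mechanism has $\Delta^2Q/T\ge\gamma(\ln T-1)^2$.*

*Proof.* Take $B=1$. Unbiasedness gives $\sum_{S\subseteq[t]}a_{t,S}\,g_t(S)=g_t([t])\ge\ln t$. Sum over $t$, and use $\ln T!\ge T(\ln T-1)$, Cauchy–Schwarz, Lemma 3.1 and (2):

$$T^2(\ln T-1)^2\le Q\sum_Sw_S\sum_{t\ge\max S}g_t(S)^2\le\frac{QT\Delta^2}{\gamma}.\qquad∎$$

### 3.2 A sliding binary mechanism

We first solve the problem in continuous time, with an identity in the style of Calderón's reproducing formula.

**A continuous decoder.** Measure time backwards from the present, and describe the interval $(\alpha,\alpha+\ell)$ by the pair $\alpha,\ell>0$. Define

$$d\mu=\frac{d\alpha\,d\ell}{\ell^2},\qquad f(\alpha,\ell)=\gamma\ln(1+\ell/\alpha).$$

Both are invariant when $\alpha$ and $\ell$ are scaled by a common factor. With $\alpha=\ell v$ we have $d\mu=dv\,d\ell/\ell$ and $f=\gamma\ln(1+1/v)$. The interval contains a given $u>0$ exactly when $u/(1+v)<\ell<u/v$. Hence (1) gives

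$$\int_{\alpha<u<\alpha+\ell}f\,d\mu=1,\qquad\int_{1\le\ell<2}f^2\,d\mu=\gamma\ln2.\tag{3}$$

The first identity expresses unbiasedness, and the second is the cost of one scale. The contribution of the long intervals is

$$\Phi(u)=\int_{\alpha<u<\alpha+\ell,\ \ell\ge1}f\,d\mu .$$

**Lemma 3.3.** *$\Phi$ increases from $\Phi(0)=0$ to $1$. It satisfies $1-\Phi(u)\le2/u$ for $u\ge2$, and $\int_0^\infty\Phi'(u)^2du<\infty$. Moreover,*

$$\Phi(u)-\Phi(u/2)=\int_{\alpha<u<\alpha+\ell,\ 1\le\ell<2}f\,d\mu.\tag{4}$$

*Proof.* Scaling by $2$ gives (4). Scaling by $1/u$ gives

$$\Phi(u)=\int_{1/u}^\infty G(\ell)\frac{d\ell}{\ell^2},\qquad G(\ell)=\int_{\max(0,1-\ell)}^1f(\alpha,\ell)\,d\alpha .$$

So $\Phi$ increases to $1$ by (3), and $\Phi'(u)=G(1/u)$. If $\ell\le1/2$, the integrand of $G$ is at most $2\ell$. Thus $\Phi'(u)\le2/u^2$ for $u\ge2$, which gives the tail bound. For every $\ell$ the integrand is at most $\ln((1+\ell)/\alpha)$. Thus $\Phi'(u)\le1+\ln(1+1/u)$, which is square integrable on $(0,2)$. ∎

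**Discretizing one scale.** Fix $m\ge2$ and let $N=m^3$. Put $\varphi(n)=\Phi(n/m)$ for $0\le n\le N$, and $\varphi(n)=1$ for $n>N$.

**Lemma 3.4.** *There are numbers $\beta_{k,d}$, for $0\le k<N$ and $m\le d<2m$, and vectors $r_0,r_1$ supported on $[2N+1]$, such that for all $n\ge1$ and $b\in\{0,1\}$,*

$$\varphi(n)-\varphi\bigl(\lceil(n-b)/2\rceil\bigr)=\sum_{k,d\,:\ k<n\le k+d}\beta_{k,d}+r_b(n).\tag{5}$$

*They satisfy $\sum_{k,d}d(d+1)\beta_{k,d}^2\le\gamma\ln2$ and $\|r_b\|_2^2=O(1/m)$.*

*Proof.* For every $k\ge0$ and $m\le d<2m$, let $\beta_{k,d}$ be the integral of $f\,d\mu$ over the cell where $\lfloor m\alpha\rfloor=k$ and $\lfloor m\ell\rfloor=d$. This cell has measure $1/(d(d+1))$, and the cells partition $\{1\le\ell<2\}$. Cauchy–Schwarz and (3) give the bound on $\beta$.

Define $r_b$ by (5), using only the terms with $k<N$. For $n>2N+1$ both the left side and the sum vanish, so $r_b$ has the stated support. We pass from the sum to the left side in four steps, each a change of squared norm $O(1/m)$. Let $\psi(n)$ be the sum in (5) taken over all $k\ge0$, and let $\Psi(n)=\Phi(n/m)-\Phi(n/(2m))$.

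*Rounding the intervals.* By (4), $\Psi(n)$ integrates $f\,d\mu$ over $m\alpha<n<m(\alpha+\ell)$. Likewise $\psi(n)$ integrates it over $m\alpha<n\le\lfloor m\alpha\rfloor+\lfloor m\ell\rfloor$, with $1\le\ell<2$ in both cases. Therefore

$$0\le\Psi(n)-\psi(n)\le\int_{E_n}f\,d\mu,\qquad E_n=\{1\le\ell<2,\ n<m(\alpha+\ell)<n+1\}.$$

The sets $E_n$ are disjoint and have measure at most $1/m$. Cauchy–Schwarz gives $\|\Psi-\psi\|_2^2\le\gamma\ln(2)/m$.

*Dropping old intervals.* The terms with $k\ge N$ affect $\psi(n)$ only for $n>N$, and by at most $\Psi(n)\le4m/n$. The squares sum to at most $16m^2/N=16/m$.

*Aligning the two scales.* We have

$$\Bigl|\Phi\bigl(n/(2m)\bigr)-\Phi\bigl(\lceil(n-b)/2\rceil/m\bigr)\Bigr|\le\int_{(n-1)/(2m)}^{(n+1)/(2m)}\Phi'(u)\,du .$$

By Cauchy–Schwarz the squares sum to at most $(2/m)\int_0^\infty\Phi'^2=O(1/m)$.

*Truncating $\Phi$.* We have $\sum_n(\varphi(n)-\Phi(n/m))^2\le\sum_{n>N}(2m/n)^2\le4/m$, and $\lceil(n-b)/2\rceil$ takes each value at most twice.

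The triangle inequality now gives $\|r_b\|_2^2=O(1/m)$. ∎

**The counts.** A *level-$j$ block* is a set $\{i2^j+1,\dots,(i+1)2^j\}$ with $i\in\mathbb Z$. Let $j_0=\lceil4\log m\rceil$ and $J=\lfloor\log T\rfloor+1$. We count the following sets whenever they end in $[T]$, after removing their nonpositive elements.

| Sets | Levels | Weight |
|---|---|---|
| Windows of $d$ consecutive blocks, $m\le d<2m$ | $j_0\le j<J$ | $1/(d(d+1))$ |
| Single blocks | $j_0\le j<J$ | $m^{-1/2}$ |
| A second copy of each single block | $j=j_0$ | $m^{1/2}$ |
| Single blocks | $j<j_0$ | $1$ |

At each level, an element lies in at most $d$ windows of $d$ blocks. Since $\sum_{d=m}^{2m-1}1/(d+1)\le\ln2$, we may take

$$\Delta^2=J(\ln2+m^{-1/2})+m^{1/2}+j_0.\tag{6}$$

**The output.** Fix $t$ and put $t_j=2^j\lfloor t/2^j\rfloor$. Number the completed level-$j$ blocks backwards, so that block $1$ ends at $t_j$. Let $F_j\in\mathbb R^T$ equal $\varphi(n)$ on block $n$ and $0$ after $t_j$. Since $F_j=0$ for $j\ge J$,

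$$\mathbf 1_{[t]}=\bigl(\mathbf 1_{[t]}-\mathbf 1_{[t_{j_0}]}\bigr)+\bigl(\mathbf 1_{[t_{j_0}]}-F_{j_0}\bigr)+\sum_{j=j_0}^{J-1}(F_j-F_{j+1}).\tag{7}$$

We express each term using its own counts, all contained in $[t]$.

- The first term is a sum of at most $j_0$ blocks from the levels below $j_0$. It costs at most $j_0$.
- The second term puts coefficient $1-\varphi(n)$ on the second copy of block $n$. Lemma 3.3 gives $\sum_{n\ge1}(1-\varphi(n))^2\le4m$, so it costs at most $4m^{1/2}$.
- For $F_j-F_{j+1}$, let $b$ be bit $j$ of $t$. On level-$j$ block $n$, this vector equals the left side of (5). We put coefficient $\beta_{k,d}$ on the window of blocks $k+1,\dots,k+d$, and $r_b(n)$ on block $n$. By Lemma 3.4 this costs at most $\gamma\ln2+O(m^{-1/2})$.

**Resulting variance.** The output is exactly unbiased, and

$$q_t\le J\bigl(\gamma\ln2+O(m^{-1/2})\bigr)+4m^{1/2}+j_0 .$$

For $m\le\log T$ we have $m^{1/2}+j_0=O(m^{-1/2}\log T)$. Together with (6), this gives $\Delta^2q_t\le(1+O(m^{-1/2}))\gamma\ln^2T$.

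**Time and space.** The $O(m^4)$ coefficients depend only on $m$ and are tabulated in advance. Block sums are maintained by carrying, as in a binary counter. Each level keeps its last $2m$ block sums and the noisy counts that end in its last $2N+1$ blocks. The space is therefore $O(m^4\log T)$.

A level-$j$ term of (7) depends only on $\lfloor t/2^j\rfloor$. When that number changes, we obtain the new counts, recompute the term and its cost in $O(m^4)$ time, and update the running totals. This takes $\sum_{j\ge j_0}O(m^4T/2^j)=O(T)$ time. The first term of (7) is an ordinary binary mechanism and also takes $O(T)$ time.

**Completing the proof of Theorem 1.1.** Since $q_t$ is maintained, padding makes the errors identically distributed at constant extra cost per step. The lower bound is Proposition 3.2. ∎

## 4 Tree and additive mechanisms

### 4.1 Analysis of an arbitrary tree

**Proposition 4.1.** *Every tree mechanism has $\Delta^2Q/T\ge\kappa\log^2T$.*

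*Proof.* Merge repeated sets by adding their weights and their coefficients. By Cauchy–Schwarz, this does not increase $Q$. Extend the family to a full ordered binary tree with leaves $\{1\},\dots,\{T\}$, giving the new nodes weight $\delta>0$. This raises $\Delta^2$ by at most $2T\delta$. As $\delta$ is arbitrary, it suffices to treat such trees.

Let $n_v$ be the size of node $v$, and let $V_v$ be the least cost of expressing $\mathbf 1_v$ by nodes in its subtree. For a leaf, $V_v=1/w_v$. Suppose $v$ has left child $l$ and right child $r$. If $v$ gets coefficient $a$, each child's subtree must express $1-a$ times that child's indicator. Hence $V_v=\min_a\{a^2/w_v+(1-a)^2(V_l+V_r)\}$, which rearranges to

$$w_v=\frac1{V_v}-\frac1{V_l+V_r}.$$

For each internal node define

$$X_v=\frac{n_l}{V_l}+\frac{n_r}{V_r}-\frac{n_v}{V_l+V_r},\qquad Y_v=n_rV_l .$$

Regrouping the sum in (2) by parents gives

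$$T\Delta^2\ge\sum_vn_vw_v=\frac T{V_{\rm root}}+\sum_{v\text{ internal}}X_v .$$

Next, $q_t$ is at least the sum of $V_u$ over the maximal nodes $u\subseteq[t]$. A left child $l$ is maximal from its own completion until just before that of its parent, which is $n_r$ steps. Thus $Q\ge\sum_vY_v$.

Write $p_v=n_r/n_v$ and $z=1+V_l/V_r$. By the AM–GM inequality,

$$\frac{X_vY_v}{n_v^2}=p_v\Bigl(p_vz+\frac1z-2p_v\Bigr)\ge2p_v\bigl(\sqrt{p_v}-p_v\bigr)\ge\kappa H(p_v)^2.\tag{8}$$

In particular $X_v>0$. The terms $n_vH(p_v)=n_v\log n_v-n_l\log n_l-n_r\log n_r$ telescope to $T\log T$. So Cauchy–Schwarz gives

$$T\Delta^2Q\ge\Bigl(\sum_v\sqrt{X_vY_v}\Bigr)^2\ge\kappa\,T^2\log^2T.\qquad∎$$

### 4.2 A tilted binary mechanism

Let $p$ attain the minimum defining $\kappa$, and let $\theta=\sqrt p$. Equality holds in (8) when $p_v=p$ and $V_l:V_r=(1-\theta):\theta$. This optimizes averages over the leaves. To obtain worst-case bounds we follow Andersson and Pagh (2023), and keep only the leaves whose addresses have a prescribed number of ones.

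**The tree.** Let $P(k_0,k_1)$ be a single leaf if $k_0=0$ or $k_1=0$. Otherwise, let it have left subtree $P(k_0-1,k_1)$ and right subtree $P(k_0,k_1-1)$. It has $\binom{k_0+k_1}{k_1}$ leaves. Every path from the root has at most $k_0$ left steps and at most $k_1$ right steps.

Take the least $h$ with $\binom h{\lceil ph\rceil}>T$, and set $k_1=\lceil ph\rceil$ and $k_0=h-k_1$. Stirling's formula gives $h=\log(T)/H(p)+O(\log\log T)$. The stream fills the first $T$ leaves.

**The counts and the output.** Give each left child the target $V_v=1-\theta$, and each right child the target $V_v=\theta$. A leaf has weight $1/V_v$ and estimate $e_v=y_v$. An internal node other than the root has weight $1/V_v-1$ and estimate

$$e_v=(1-V_v)\,y_v+V_v\,(e_l+e_r).$$

By induction, $e_l+e_r$ is unbiased and has cost $1$. So $e_v$ is unbiased and has cost $V_v(1-V_v)+V_v^2=V_v$. At time $t$ we output the sum of $e_v$ over the left siblings of the nodes on the path to leaf $t+1$.

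**Resulting variance.** Counting left and right steps, we may take

$$\Delta^2=k_0\frac\theta{1-\theta}+k_1\frac{1-\theta}\theta+1=2\theta h+O(1),$$

and we have $q_t\le k_1(1-\theta)=p(1-\theta)h+O(1)$. The product is $2p(\sqrt p-p)h^2+O(h)=(\kappa+o(1))\log^2T$.

**Time and space.** Traverse the tree depth first, keeping a stack of estimates and their sum. When $x_t$ arrives, push its leaf estimate. While the top entry belongs to a right child, replace the top two entries by their parent's estimate. There are fewer than $2T$ pushes and the depth is at most $h$, so the time is $O(T)$ and the space is $O(\log T)$. The cost $q_t$ is $1-\theta$ times the stack size, so padding takes constant time.

### 4.3 Optimality of the smooth binary mechanism

**Proposition 4.2.** *Every additive mechanism has $\Delta^2Q/T\ge\frac14\log^2T$.*

*Proof.* Discard unused sets. For each $S$ put $A_S=\{s-1:s\in S\}$ and $U_S=\{t:a_{t,S}=1\}$. These are disjoint subsets of $\{0,\dots,T\}$. For every pair $u<t$, the output at time $t$ includes $x_{u+1}$, so some $S$ has $u\in A_S$ and $t\in U_S$.

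Let $p_S=|A_S|/(|A_S|+|U_S|)$. Independently for each $S$, delete the points of $U_S$ with probability $p_S$, and otherwise delete those of $A_S$. At most one point survives, so the survival probabilities $P_u$ sum to at most $1$. Jensen's inequality gives

$$(T+1)\log(T+1)\le\sum_u\log\frac1{P_u}=\sum_S(|S|+|U_S|)H(p_S).$$

Since $H(p)\le2\sqrt{p(1-p)}$ for all $p\in[0,1]$ (Lin, 1991), the right side is at most $2\sum_S\sqrt{|S||U_S|}$. Finally $Q=\sum_S|U_S|/w_S$, so Cauchy–Schwarz and (2) bound this by $2\sqrt{T\Delta^2Q}$. ∎

Propositions 4.1 and 4.2, together with Section 4.2, prove Theorem 1.2.

## 5 Comparison of mechanisms

**A finite horizon.** The tilted mechanism is particularly simple at $p=1/4$. Internal nodes have weight $1$, leaves have weight $2$, and $e_v$ is a plain average. The leading constant is $1/(8H(1/4)^2)=0.1899\ldots$, within $0.2\%$ of $\kappa$.

For $T=10^7$ we can use $P(24,8)$, which has $10{,}518{,}300$ leaves and depth $31$. Then $\Delta^2=32$ and $q_t\le4$, giving variance $128/(2\rho)$. The smooth binary mechanism needs height $26$ and has variance $169/(2\rho)$.

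**Where the factor three comes from.** The integral of $\ln^2|1+1/v|$ over the whole real line is $\pi^2$, which matches the unrestricted constant. The ranges $v<-1$, $-1<v<0$ and $v>0$ each contribute $\pi^2/3$. Informally, they measure the usefulness of an interval to queries made before it starts, while it is open, and after it ends. A count mechanism collects only the last share.

## 6 Conclusion and discussion

The smooth binary mechanism has the best leading constant among mechanisms that add noisy counts. Averaging on a tree lowers its variance by about $24\%$, and overlapping intervals lower it by about $42\%$. Both gains are optimal in their classes and can be approached at the same asymptotic time and space.

Two questions remain. One is whether the $m^4$ overhead of the sliding mechanism can be made small enough for practice. The other is to find the corresponding constants for Laplace noise. There the privacy cost is not linear in the precisions, and our lower bound proofs rely on that linearity.

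## A Adaptive counts and arbitrary post-processing

Consider a randomized algorithm that sees the stream only through a bounded number of queries. A query at time $t$ names a set $S\subseteq[t]$ and a precision $\omega_S$. It returns $y_S=x(S)+\mathcal N(0,1/\omega_S)$ with fresh noise. Every execution must satisfy $\sum_{S\ni s}\omega_S\le2\rho$ for all $s$. The output $\mathcal M(t)$ may be any function of the answers so far.

**Theorem A.1.** *Fix $\rho>0$. For every such algorithm, some stream has*

$$\frac1T\sum_{t=1}^T\mathbb E\bigl(\mathcal M(t)-c(t)\bigr)^2\ge(\lambda^2-o(1))\frac3{\pi^2}\cdot\frac{\ln^2T}{2\rho}$$

*in each of the following settings:*

*(a) streams lie in $[0,1]^T$, queries may be adaptive, and $\lambda=1$;*

*(b) streams lie in $\{0,1\}^T$, queries are non-adaptive, $\rho<2$, and $\lambda=1-\rho/2$.*

*Proof.* We draw $x$ at random, so we may fix the algorithm's own coins. We may also clip its outputs to $[0,T]$. Use the vectors $g_t$ of Section 3.1 with $B=\lceil\ln T\rceil$. We will construct random variables $Z_t$ with

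$$\mathbb E[(c(t)-\mathcal M(t))Z_t]\ge\lambda\,g_t([t]),\qquad\mathbb EZ_t^2\le\mathbb E\sum_S\omega_S\,g_t(S)^2+4\pi^2\|g_t\|_2^2.\tag{9}$$

Here and below, $S$ ranges over the queries made by time $t$, and $y$ denotes their answers.

These bounds suffice. We have $g_t([t])\ge\ln(t/B)$ and $\|g_t\|_2^2\le2/B$. Sum (9) over $t$, apply Lemma 3.1 in each execution, and use Cauchy–Schwarz. For large $T$, the mean squared error is then at least

$$\frac{\lambda^2(\ln(T/B)-1)^2}{2\rho/\gamma+8\pi^2/B},$$

which is the claimed bound.

*(a)* We use the van Trees argument (Gill and Levit, 1995). Draw the $x_s$ independently with density $\nu(u)=2\sin^2(\pi u)$ on $[0,1]$. This density vanishes at both endpoints and has $\int\nu'^2/\nu=4\pi^2$. Let $-Z_t$ be the derivative of the joint log-density of $(x,y)$ as $x$ moves in direction $g_t$:

$$-Z_t=\sum_{s\le t}g_t(s)\frac{\nu'(x_s)}{\nu(x_s)}+\sum_S\omega_S\,g_t(S)\bigl(y_S-x(S)\bigr).$$

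Since $\mathcal M(t)$ depends only on $y$, integration by parts in $x$ gives the first part of (9) with equality. The first sum has second moment $4\pi^2\|g_t\|_2^2$. Given $x$, the second sum is a martingale with conditional increment variances $\omega_S\,g_t(S)^2$. This gives the second part.

*(b)* Draw $x$ uniformly and put $\sigma_s=2x_s-1$. Write $y_S=x(S)+z_S/\sqrt{\omega_S}$ with $z$ standard Gaussian, and define

$$v_s=\sum_{S\ni s}\omega_S\le2\rho,\qquad W_s=\sum_{S\ni s}\sqrt{\omega_S}\,z_S .$$

Given $y$ and the other bits, the log-odds of $x_s=1$ are $\Lambda_s=W_s+\sigma_sv_s/2$. Set $D_s=2(\sigma_s-\tanh(\Lambda_s/2))$ and $Z_t=\sum_{s\le t}g_t(s)D_s$. Then $D_s$ has mean zero given $y$ and the other bits, so

$$\mathbb E[(c(t)-\mathcal M(t))D_s]=\mathbb E[x_sD_s]=1-\mathbb E\tanh\Bigl(\frac{\sigma_sW_s}2+\frac{v_s}4\Bigr)\ge1-\frac{v_s}4\ge\lambda .$$

The first inequality holds because $\tanh$ is odd and 1-Lipschitz and $\sigma_sW_s$ is symmetric. This proves the first part of (9).

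Given $z$, the $D_s$ are independent, and each takes two values at distance at most $4$. Hence $\operatorname{Var}(Z_t\mid z)\le4\|g_t\|_2^2$. Also $\mathbb E[D_s\mid z]=-\chi_s(W_s)$, where

$$\chi_s(u)=\tanh(u/2+v_s/4)+\tanh(u/2-v_s/4).$$

This function is odd and has $0\le\chi_s'\le1$. So $F(z)=\mathbb E[Z_t\mid z]$ has mean zero and $|\partial F/\partial z_S|\le\sqrt{\omega_S}\,g_t(S)$. The Gaussian Poincaré inequality, $\operatorname{Var}F\le\mathbb E\|\nabla F\|_2^2$, gives $\mathbb EF^2\le\sum_S\omega_S\,g_t(S)^2$. Adding the conditional variance proves the second part of (9). ∎
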